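\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsmath, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\lcs}{lcs}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Var}{Var}

\begin{document}
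\title[FLL balls with radius close to the word length]{On the size distribution of the fixed-length Levenshtein balls with radius close to the word length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \emph{fixed-length Levenshtein} (FLL) ball $L_t(\x)$ consists of the words reachable from $\x\in\Z_m^n$ by $t$ deletions and $t$ insertions. Wang and Wang showed that $|L_1(\x)|$ is concentrated for uniformly random $\x$, and suggested that the concentration keeps improving as $t$ grows. We determine how far it can improve when $t$ is close to $n$. Splitting the alphabet into two parts gives a lower bound on $m^n-|L_t(\x)|$. We prove that for each fixed $m\ge2$ there is a (very small) constant $\alpha>0$ such that, for $(1-\alpha)n\le t<n$, this construction gives the mean and the variance of $m^n-|L_t(\x)|$, and its tail probabilities at an explicit sequence of levels, up to a factor $1+O(1-t/n)$. In particular, for even $m$ and $0\le k\le\alpha n-1$, two independent uniform words have no common subsequence longer than $k$ with probability $\bigl(1+O(\frac{k+1}{n})\bigr)\binom{m}{m/2}\binom{2n}{k}4^{-n}$. The proof rests on G\'acs's theorem on compatible sequences.
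\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Codes that correct deletions and insertions have been studied since the work of Levenshtein~\cite{Lev66}. For two words of the same length, the relevant metric is the \emph{fixed-length Levenshtein (FLL) distance}: the least $t$ for which $t$ deletions and $t$ insertions turn one word into the other. Unlike a Hamming ball, the FLL ball $L_t(\x)$ of radius $t$ around $\x\in\Z_m^n$ has a size that depends on its center. It therefore makes sense to ask for the distribution of this size when the center is uniformly random.

Most of what is known concerns small radii. Sala and Dolecek~\cite{SD13} found a formula for $|L_1(\x)|$. Bar-Lev, Etzion, and Yaakobi~\cite{BEY23} computed its maximum and its average, and showed that for every $t<n$ the smallest balls are those around the constant words. Wang and Wang~\cite{WW22} then derived sub-Gaussian tail bounds for $|L_1(\x)|$ from Azuma's inequality. Concentration bounds were later obtained by He and Ye~\cite{HY23} for radius two, and by Xi, Sun, and Ge~\cite{XSG25} for a single burst. Pointing out that $|L_n(\x)|=m^n$ for every $\x$, Wang and Wang suggested that the concentration should improve as $t$ grows, and they left the distribution of $|L_t(\x)|$ open. When $t/n$ is close to one, Azuma's inequality for the longest common subsequence shows that the average ball misses an exponentially small fraction of the space, but it does not identify the exponent. We know of no earlier asymptotic formula for this fraction, or for the variance, when $n-t$ grows linearly in $n$.

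In this paper, we find the limit to concentration for such radii. The obstruction is simple. Split the alphabet into two parts $A$ and $B$. If $\x$ has at most $i$ symbols outside $A$ and $\y$ has at most $j$ symbols outside $B$, then they have no common subsequence longer than $i+j$. Our main results (Theorem~\ref{thm:binary} and Theorem~\ref{thm:mary}) show that this construction accounts for nearly all of the fluctuation of the ball size, provided that $m$ is fixed and $(1-\alpha)n\le t<n$ for a constant $\alpha=\alpha(m)>0$. For example, with $m=2$, $k=n-t-1$ and $\eps=1-t/n$, we obtain in this range
\begin{align*}
\E\,|L_t(\x)|&=2^n-(1+O(\eps))\,2^{1-n}\binom{2n}{k},\\
\Var|L_t(\x)|&=(1+O(\eps))\,2^{1-n}\sum_{i=0}^k\binom ni\binom{n}{k-i}^2 .
\end{align*}
The estimates are asymptotically exact when $t=n-o(n)$, and accurate within a factor of two in the whole range. The constant $\alpha$ that our proof supplies is extremely small. By a separate, elementary argument we confirm the suggestion of Wang and Wang in an explicit range: the variance is strictly decreasing for $(1-1/m)n+\sqrt{n\ln n}\le t\le n$ (Proposition~\ref{prop:monotone}).

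The work lies in the upper bound. Call the misplaced symbols of $\x$ and $\y$ \emph{defects}. Pairs with $k+d$ defects outnumber pairs with $k$ defects by a factor of roughly $(n/k)^d$. We must therefore show, for all $d$ up to order $k$, that a longest common subsequence falls short of the number of defects by $d$ with probability well below $(k/n)^d$. When $k$ is proportional to $n$, the case $d=1$ is already a finite form of Winkler's compatible sequences problem, which was solved by G\'acs~\cite{Gacs04} and again by Basu and Sly~\cite{BS14}. We use their theorem as a black box. The main new step is a deterministic matching lemma (Lemma~\ref{lem:matching}), which allows an inequality of Talagrand's type~\cite{Tal95} to turn compatibility with positive probability into the required tail bound.

Section~\ref{sec:prelim} fixes the notation, gives the construction, and collects the probabilistic tools. Section~\ref{sec:dist} treats the binary case, then the $m$-ary case, and then the behavior of the variance. Section~\ref{sec:conclusion} concludes the paper. Two proofs are deferred to the appendices.

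\section{Preliminaries}\label{sec:prelim}

Fix $m\ge2$, and write $\Z_m=\{0,\dots,m-1\}$ and $[n]=\{1,\dots,n\}$. Random words in $\Z_m^n$ are uniformly distributed, and implied constants depend only on $m$. For a binary word $\bu$, let $\wt(\bu)$ be its number of ones and $\overline{\bu}$ its complement. The length of a longest common subsequence of $\x$ and $\y$ is denoted by $\lcs(\x,\y)$.

\begin{definition}[FLL ball]
The FLL distance between $\x,\y\in\Z_m^n$ is $d_l(\x,\y)=n-\lcs(\x,\y)$, and $L_t(\x)=\{\y\in\Z_m^n : d_l(\x,\y)\le t\}$.
\end{definition}

For $0\le t<n$ we always put
\[
k=n-t-1,\qquad \eps=1-\frac tn=\frac{k+1}{n},
\]
and we work with the number of words outside the ball,
\[
\Delta_k(\x)=m^n-|L_t(\x)|=\bigl|\{\y\in\Z_m^n:\lcs(\x,\y)\le k\}\bigr| .
\]
Since $\eps\ge1/n$, a small $\eps$ forces $n$ to be large, and every term that is exponentially small in $n$ is $O(\eps)$.

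A \emph{split} is an ordered partition $(A,B)$ of $\Z_m$ into two nonempty sets. We write $a=|A|$ and $b=|B|=m-a$. An \emph{$A$-defect} of $\x$ is a position whose symbol is not in $A$, and $g_A(\x)$ is the number of $A$-defects. The numbers of words with exactly $i$ and with at most $i$ such defects are
\[
S_a(i)=\binom ni a^{n-i}(m-a)^i,\qquad V_a(i)=\sum_{l=0}^iS_a(l).
\]
Both are zero for $i<0$. The following lemma is our lower bound, and it holds at every radius.

\begin{lemma}\label{lem:construction}
For every split $(A,B)$ and every $\x\in\Z_m^n$, we have $\Delta_k(\x)\ge V_b(k-g_A(\x))$. Consequently, if $i,j\ge0$ and $i+j=k$, then
\[
\Pr\bigl(|L_t(\x)|\le m^n-V_b(j)\bigr)\ge m^{-n}V_a(i).
\]
\end{lemma}

\begin{proof}
A common subsequence of $\x$ and $\y$ has at most $g_A(\x)$ symbols from $B$ and at most $g_B(\y)$ symbols from $A$. Thus $\lcs(\x,\y)\le g_A(\x)+g_B(\y)$, and both claims follow.
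\end{proof}

\begin{example}
Let $m=2$ and $A=\{0\}$. The words $\x=01000$ and $\y=11101$ satisfy $\lcs(\x,\y)=2=g_A(\x)+g_B(\y)$. The words $10000$ and $01111$ also have two defects in total, but they have no common subsequence of length two.
\end{example}

We record two estimates. Suppose that $\eps\le1/(4m)$. For $1\le i\le k$ we have $S_a(i-1)/S_a(i)=ia/((n-i+1)b)\le2m\eps$. Hence, for $0\le i\le k$,
\begin{equation}\label{eq:ratio}
V_a(i-1)\le 2m\eps V_a(i),\qquad a^n\le S_a(i)\le V_a(i)\le(1+4m\eps)S_a(i).
\end{equation}
Next, the $d$ largest factors of $j!$ have product at least $(j!)^{d/j}\ge(j/e)^d$. Taking $j=i+d\le n$, with $i\ge0$ and $d\ge1$, gives
\begin{equation}\label{eq:shift}
S_a(i+d)\Bigl(\frac{i+d}{2emn}\Bigr)^d\le2^{-d}S_a(i).
\end{equation}

\begin{lemma}\label{lem:support}
Let $k<n/m$ and $P_k=\Pr(\Delta_k(\x)>0)$. Then
\[
P_k\le m\,e^{-2(n/m-k)^2/n}\quad\text{and}\quad(1-P_k)\,\E[\Delta_k^2]\le\Var|L_t(\x)|\le\E[\Delta_k^2].
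\]
\end{lemma}

\begin{proof}
Every $\y$ contains some symbol more than $k$ times. If $\lcs(\x,\y)\le k$, this symbol occurs at most $k$ times in $\x$. Hoeffding's inequality and a union bound over the symbols give the first claim. The second follows from $(\E\Delta_k)^2\le P_k\,\E[\Delta_k^2]$, which is the Cauchy--Schwarz inequality.
\end{proof}

Let $\mu_p$ be the law of a random subset of a given finite set that contains each element independently with probability $p$. A \emph{down-set} is a family of sets closed under taking subsets. The one deep result that we use is the following.

\begin{theorem}[{G\'acs~\cite[Theorem 1.2]{Gacs04}; see also~\cite[Theorem 3]{BS14}}]\label{thm:gacs}
There are $q\in(0,1)$ and $\theta_0>0$ with the following property. Let $(X_i)_{i\ge1}$ and $(Y_i)_{i\ge1}$ consist of independent bits, each equal to $1$ with probability $q$. With probability at least $\theta_0$, one can delete zeros from the two sequences so that the resulting infinite sequences never have a $1$ in the same position.
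\end{theorem}

We keep this value of $q$ from now on. We need a finite version in which the two sequences also end together.

\begin{definition}\label{def:compatible}
Two sets $\sigma,\tau\subseteq[N]$ are \emph{compatible} if $1,N\notin\sigma\cup\tau$ and there are indices $1=i_1<\dots<i_R=N$ and $1=j_1<\dots<j_R=N$ such that $\sigma\subseteq\{i_1,\dots,i_R\}$, $\tau\subseteq\{j_1,\dots,j_R\}$, and no $r$ has both $i_r\in\sigma$ and $j_r\in\tau$.
\end{definition}

Compatibility is preserved when $\sigma$ or $\tau$ is replaced by a subset.

\begin{lemma}\label{lem:finite}
There is $\theta>0$ such that, for every $N\ge3$, two independent subsets of $[N]$ with law $\mu_q$ are compatible with probability at least $2\theta$.
\end{lemma}

\begin{proof}
Let $X,Y$ be as in Theorem~\ref{thm:gacs}. Following~\cite{Gacs04}, we use lattice paths. Call the step $(i-1,j)\to(i,j)$ open if $X_i=0$, the step $(i,j-1)\to(i,j)$ open if $Y_j=0$, and the step $(i-1,j-1)\to(i,j)$ open if $X_iY_j=0$. With probability at least $\theta_0$ there is an infinite open path from $(0,0)$.

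Put $M=N-2$. Such a path reaches the top or the right side of the square $[0,M]^2$. By symmetry, with probability at least $\theta_0/2$ an open path in the square joins $(0,0)$ to the top side. By the reflection $(i,j)\mapsto(M-j,M-i)$, the same bound holds for an open path from the left side to $(M,M)$. Both events are decreasing in the bits, so by Harris's inequality~\cite{Harris60} they occur together with probability at least $\theta_0^2/4$. The two paths then meet, and they share a vertex because the steps form a plane graph. This gives an open path from $(0,0)$ to $(M,M)$.

Every $1$ among $X_1,\dots,X_M,Y_1,\dots,Y_M$ is crossed by a diagonal step of this path, and no diagonal step crosses two of them. Hence the supports of $0X_1\cdots X_M0$ and $0Y_1\cdots Y_M0$ are compatible. We may take $2\theta=(1-q)^4\theta_0^2/4$.
\end{proof}

For a nonempty down-set $\cD$ of subsets of $[T]$ and a set $\omega\subseteq[T]$, let $\delta_\cD(\omega)$ be the least number of elements whose removal from $\omega$ leaves a member of $\cD$. The next lemma is a variant of Talagrand's inequality for the two-point space~\cite[Section 2.3]{Tal95}, and we prove it by his induction.

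\begin{lemma}\label{lem:talagrand}
Let $0<p<1$, $\lambda\ge1$ and $\beta=2\lambda/p$. Let $\cD$ be a nonempty down-set of subsets of $[T]$, and let $\omega$ be a uniformly random $j$-subset of $[T]$, where $1\le j\le2^{-\beta}T$. Then for every $d\ge1$,
\[
\Pr(\delta_\cD(\omega)\ge d)\le2\,\mu_p(\cD)^{-\beta}\Bigl(\frac{j}{\lambda T}\Bigr)^d .
\]
\end{lemma}

\begin{proof}
We first show by induction on $T$ that, for $0<\pi\le2^{-\beta}$,
\begin{equation}\label{eq:talagrand}
\E_{\omega\sim\mu_\pi}\bigl[(\lambda/\pi)^{\delta_\cD(\omega)}\bigr]\le\mu_p(\cD)^{-\beta}.
\end{equation}
The case $T=0$ is trivial. For $T\ge1$, let
\[
\cD_0=\{\xi\subseteq[T-1]:\xi\in\cD\},\qquad\cD_1=\{\xi\subseteq[T-1]:\xi\cup\{T\}\in\cD\}.
\]
As $\cD_1\subseteq\cD_0$, there is $z\in[0,1]$ with $\mu_p(\cD_1)=(1-z)\mu_p(\cD_0)$, and then $\mu_p(\cD)=(1-pz)\mu_p(\cD_0)$. Put $\omega'=\omega\setminus\{T\}$. If $T\notin\omega$, then $\delta_\cD(\omega)=\delta_{\cD_0}(\omega')$. If $T\in\omega$, then $\delta_\cD(\omega)$ is at most $1+\delta_{\cD_0}(\omega')$, and also at most $\delta_{\cD_1}(\omega')$ when $z<1$. By induction, the left side of Eq.~\eqref{eq:talagrand} is at most $\mu_p(\cD_0)^{-\beta}Q$, where
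\[
Q=1-\pi+\min\{\lambda,\ \pi(1-z)^{-\beta}\}.
\]
If $z\ge1/2$, then $Q\le1+\lambda\le1+2\lambda z$. If $z<1/2$, convexity gives $(1-z)^{-\beta}\le1+2^{\beta+1}z$, so $Q\le1+2z\le1+2\lambda z$. In both cases $Q\le1+\beta pz\le(1-pz)^{-\beta}$, which proves Eq.~\eqref{eq:talagrand}.

Now take $\pi=j/T$. A binomial variable with integer mean has that mean as a median~\cite{KB80}, so a set with law $\mu_\pi$ has at least $j$ elements with probability at least $1/2$. Since $\delta_\cD$ is increasing under inclusion, the probability in the lemma is at most $2\mu_\pi(\delta_\cD\ge d)$. Markov's inequality and Eq.~\eqref{eq:talagrand} finish the proof.
\end{proof}

\section{The size distribution of the FLL balls with large radius}\label{sec:dist}

We now show that Lemma~\ref{lem:construction} is sharp when $\eps$ is small. The lemmas for the binary case allow words of unequal lengths, because the $m$-ary case will be reduced to them.

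\subsection{The binary case}

For binary words $\bu,\bv$, put $\ell(\bu,\bv)=\lcs(\bu,\overline{\bv})$. This is the largest size of an order-preserving matching between the positions of $\bu$ and of $\bv$ in which every pair consists of a one and a zero. In particular, $\ell$ is symmetric. The ones of both words play the role of the defects.

\begin{lemma}\label{lem:easy}
Let $\bu,\bv$ be nonempty binary words, each of length at least $2(\wt(\bu)+\wt(\bv))$.
\begin{itemize}
\item[(i)] We have $\ell(\bu,\bv)\ge\max\{\wt(\bu),\wt(\bv)\}$.
\item[(ii)] If $\wt(\bu)\ge1$ and $\bv$ begins and ends with $0$, then $\ell(\bu,\bv)\ge\wt(\bv)+1$.
\end{itemize}
\end{lemma}

\begin{proof}
The word $\bu$ has at least $2\wt(\bv)$ zeros, so all ones of $\bv$ can be matched. By symmetry, (i) follows. For (ii), fix a one of $\bu$. At least $\wt(\bv)$ zeros of $\bu$ lie on one side of it, say on the left. Match the ones of $\bv$ to these zeros, and match the fixed one to the last symbol of $\bv$.
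\end{proof}

Let $K\ge1$ and $N\ge3$ be integers. For each $T$ with $N\le T\le KN$, fix a partition of $[T]$ into $N$ consecutive nonempty \emph{blocks} of size at most $K$. For $\xi\subseteq[T]$ and an interval $I\subseteq[N]$, let $\xi(I)$ be the number of elements of $\xi$ in the blocks indexed by $I$.

\begin{definition}[Envelope]
An interval $I\subseteq[N]$ is \emph{dense} for $\xi$ if $\xi(I)>|I|/100$. The \emph{envelope} $\widehat\xi\subseteq[N]$ is the union of all dense intervals.
\end{definition}

The envelope grows with $\xi$, and it contains the index of every block that meets $\xi$. Moreover, for every interval $I\subseteq[N]$,
\begin{equation}\label{eq:sparse}
I\not\subseteq\widehat\xi\quad\Longrightarrow\quad\xi(I)\le|I\cap\widehat\xi\,|/50 .
\end{equation}
Indeed, each maximal interval $J$ of $I\cap\widehat\xi$ has a neighbor $h\in I\setminus\widehat\xi$. The interval $J\cup\{h\}$ is not dense, so $\xi(J)\le(|J|+1)/100\le|J|/50$. Summing over $J$ gives Eq.~\eqref{eq:sparse}.

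The next lemma is the heart of the proof. It selects some of the ones of $\bu$ and $\bv$, and shows that the other ones, wherever they lie, cannot push $\ell(\bu,\bv)$ below the number selected. In fact they contribute at least one further pair, and this extra pair is what gives the error factor $1+O(\eps)$ in our theorems.

\begin{lemma}\label{lem:matching}
Let $\bu,\bv$ be binary words with lengths in $[N,KN]$ and $\wt(\bu)+\wt(\bv)\le N/2$. Let $\xi$ and $\zeta$ be sets of positions of ones in $\bu$ and in $\bv$, respectively. If $\widehat\xi$ and $\widehat\zeta$ are compatible, then
\[
\ell(\bu,\bv)\ge\min\{\wt(\bu)+\wt(\bv),\ |\xi|+|\zeta|+1\}.
\]
\end{lemma}

\begin{proof}
Call the positions in $\xi$ and $\zeta$ \emph{marked}. Take the indices $i_r,j_r$ of Definition~\ref{def:compatible}, and put $i_0=j_0=0$. For $r\in[R]$, \emph{column} $r$ consists of the blocks $i_{r-1}+1,\dots,i_r$ of $\bu$ and the blocks $j_{r-1}+1,\dots,j_r$ of $\bv$. For an interval $I\subseteq[R]$, let $\bu_I,\bv_I$ be the parts of the two words in the columns of $I$. Each has length at least $|I|$. Let $w(I)$ be their total number of ones, and let $\nu(I)\le w(I)$ be their total number of marked positions.

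Call $I$ \emph{proper} if $\bu_I$ and $\bv_I$ both have length at least $2w(I)$ and both begin and end at unmarked positions. The interval $[R]$ is proper, since the words have length at least $N$ and neither envelope contains $1$ or $N$. It therefore suffices to prove, by induction on $|I|$, that every proper interval satisfies
\begin{equation}\label{eq:induction}
\ell(\bu_I,\bv_I)\ge\min\{w(I),\ \nu(I)+1\}.
\end{equation}

Suppose first that one of the two parts, say $\bu_I$, has no marked position. If $\wt(\bv_I)>\nu(I)$ or $\wt(\bu_I)=0$, then Eq.~\eqref{eq:induction} follows from Lemma~\ref{lem:easy}(i). Otherwise $\wt(\bu_I)\ge1$ and all ones of $\bv_I$ are marked. Then $\bv_I$ begins and ends with $0$, and Lemma~\ref{lem:easy}(ii) applies.

Now suppose that both parts have marked positions. Let $I'\subseteq[N]$ index the blocks of $\bu_I$. Since $\widehat\xi\subseteq\{i_1,\dots,i_R\}$, we have $|I'\cap\widehat\xi\,|\le|I|$. A marked position of $\bv_I$ lies in a block $j_r\in\widehat\zeta$ with $r\in I$, and then $i_r\in I'\setminus\widehat\xi$. By Eq.~\eqref{eq:sparse}, the word $\bu_I$ has at most $|I|/50$ marked positions, and by symmetry so does $\bv_I$. It follows that
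\[
|I|\ge50\qquad\text{and}\qquad\nu(I)+1\le\frac{3|I|}{50}\le\frac{|I|}{16}.
\]
If $w(I)\ge|I|/8$, then Lemma~\ref{lem:easy}(i) gives $\ell(\bu_I,\bv_I)\ge w(I)/2\ge\nu(I)+1$.

It remains to treat $w(I)<|I|/8$. There are at least $|I|/2-1$ ways to cut $I$ into two intervals of size at least $|I|/4$. At most $2w(I)<|I|/4$ of these cuts are adjacent to a column that contains a one. Choose any other cut, with parts $I_1,I_2$. Both parts are proper, because each has more than $2w(I)$ columns and the two columns at the cut contain only zeros. By induction,
\[
\ell(\bu_I,\bv_I)\ge\min\{w(I_1),\nu(I_1)+1\}+\min\{w(I_2),\nu(I_2)+1\}.
\]
If both minima are attained by their first terms, the sum is $w(I)$. Otherwise it is at least $\nu(I)+1$. This proves Eq.~\eqref{eq:induction}.
\end{proof}

To apply Lemma~\ref{lem:finite} to envelopes, we compare them with independent sets. The proof of the following lemma is in Appendix~\ref{app:domination}.

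\begin{lemma}\label{lem:domination}
For every $K$ there is $p\in(0,1)$ such that, whenever $N\le T\le KN$, every down-set $\cG$ of subsets of $[N]$ satisfies
\[
\mu_p\bigl(\{\xi\subseteq[T]:\widehat\xi\in\cG\}\bigr)\ge\mu_q(\cG).
\]
\end{lemma}

Given $K$ and $\lambda\ge1$, take this $p$ and the $\theta$ of Lemma~\ref{lem:finite}, and put
\[
\beta=2\lambda/p,\qquad\alpha_0=2^{-\beta}\le\tfrac14,\qquad C_0=2\theta^{-\beta},\qquad C_1=C_0+1.
\]
None of these constants depends on $N$. Let $\cU$ be the set of binary words with length in $[N,KN]$ and weight at most $\alpha_0N$. Call an integer-valued function $f$ on $\cU$ \emph{admissible} if $0\le f\le\wt$ and the following holds: whenever $\bu\in\cU$ is uniformly random among the words of a given length and a given weight $j$,
\begin{equation}\label{eq:admissible}
\Pr(f(\bu)\le j-d)\le C_0\Bigl(\frac{j}{\lambda N}\Bigr)^d\qquad\text{for all }d\ge1.
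\end{equation}

\begin{corollary}\label{cor:key}
There are admissible functions $\phi$ and $\psi_{\bu}$, $\bu\in\cU$, such that for all $\bu,\bv\in\cU$,
\[
\ell(\bu,\bv)\ge\min\{\wt(\bu)+\wt(\bv),\ \phi(\bu)+\psi_{\bu}(\bv)+1\}.
\]
\end{corollary}

\begin{proof}
Let $\cG$ be a down-set of subsets of $[N]$ with $\mu_q(\cG)\ge\theta$. Define $f_\cG(\bu)$ as the largest size of a set $\xi$ of positions of ones in $\bu$ with $\widehat\xi\in\cG$. For each length $T$, the family $\cD=\{\xi\subseteq[T]:\widehat\xi\in\cG\}$ is a down-set, and $\mu_p(\cD)\ge\theta$ by Lemma~\ref{lem:domination}. The difference $\wt(\bu)-f_\cG(\bu)$ is the value of $\delta_\cD$ at the support of $\bu$. By Lemma~\ref{lem:talagrand}, the function $f_\cG$ is admissible.

For $\sigma\subseteq[N]$, let $\cG_\sigma$ be the down-set of all $\tau$ compatible with $\sigma$, and let $\cG^*=\{\sigma:\mu_q(\cG_\sigma)\ge\theta\}$. Then $\cG^*$ is a down-set, and Lemma~\ref{lem:finite} gives $2\theta\le\mu_q(\cG^*)+\theta$. Put $\phi=f_{\cG^*}$. For each $\bu$, choose a set $\xi$ that attains $\phi(\bu)$, and put $\psi_{\bu}=f_{\cG_\sigma}$ with $\sigma=\widehat\xi\in\cG^*$. All these functions are admissible, and the inequality is Lemma~\ref{lem:matching}.
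\end{proof}

We can now describe the distribution for $m=2$. Write $V(j)=V_1(j)=\sum_{l\le j}\binom nl$.

\begin{theorem}\label{thm:binary}
There are constants $\alpha,C>0$ such that the following holds for $(1-\alpha)n\le t<n$. Let $\x$ be uniformly random in $\Z_2^n$, and let $k=n-t-1$ and $\eps=1-t/n$. If $i,j\ge0$, $i+j=k$ and $C\,V(j-1)<s\le V(j)$, a range that includes $s=V(j)$, then
\begin{equation}\label{eq:bintail}
\Pr\bigl(|L_t(\x)|\le2^n-s\bigr)=(1+O(\eps))\,2^{1-n}\binom ni .
\end{equation}
Moreover,
\begin{align}
\E\,|L_t(\x)|&=2^n-(1+O(\eps))\,2^{1-n}\binom{2n}{k},\label{eq:binmean}\\
\Var|L_t(\x)|&=(1+O(\eps))\,2^{1-n}\sum_{i=0}^k\binom ni\binom n{k-i}^2.\label{eq:binvar}
\end{align}
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:key} with $K=1$, $N=n$ and $\lambda=4e$. Put $C=C_1+1$ and $\alpha=\min\{\alpha_0,1/(8C)\}$. Then $C\,V(j-1)\le V(j)/2$ by Eq.~\eqref{eq:ratio}. By Eqs.~\eqref{eq:admissible} and~\eqref{eq:shift}, every admissible $f$ satisfies
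\begin{equation}\label{eq:bincount}
|\{\bu\in\cU:f(\bu)=i\}|\le\binom ni+C_0\sum_{d\ge1}\binom n{i+d}\Bigl(\frac{i+d}{4en}\Bigr)^d\le C_1\binom ni .
\end{equation}

Let $X=\{\x\in\Z_2^n:\wt(\x)\le k\}\subseteq\cU$. If $\lcs(\x,\y)\le k$, then each symbol occurs at most $k$ times in one of the two words. As $n>2k$, either $\x,\overline{\y}\in X$ or $\overline{\x},\y\in X$. Thus $\Delta_k$ is supported on two disjoint sets, namely $X$ and its image under complementation. Since $\Delta_k(\overline{\x})=\Delta_k(\x)$, it suffices to work on $X$ and double every count.

Let $\x\in X$ and $\lcs(\x,\y)=\ell(\x,\overline{\y})\le k$. By Corollary~\ref{cor:key}, either $\wt(\overline{\y})\le k-\wt(\x)$ or $\psi_{\x}(\overline{\y})\le k-1-\phi(\x)$. Together with Eq.~\eqref{eq:bincount} and Lemma~\ref{lem:construction}, this gives
\begin{equation}\label{eq:sandwich}
0\le\Delta_k(\x)-V(k-\wt(\x))\le C_1V(k-1-\phi(\x)).
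\end{equation}

If $\wt(\x)\le i$, then $\Delta_k(\x)\ge V(j)\ge s$. If $\wt(\x)>i$ and $\phi(\x)\ge i$, then $\Delta_k(\x)\le C\,V(j-1)<s$. By Eq.~\eqref{eq:bincount}, the number of $\x\in X$ with $\Delta_k(\x)\ge s$ thus lies between $V(i)$ and $V(i)+C_1V(i-1)$. Now Eq.~\eqref{eq:bintail} follows from Eq.~\eqref{eq:ratio}.

For $r\in\{1,2\}$, put
\[
\Sigma_r=\sum_{\x\in X}V(k-\wt(\x))^r=\sum_{i=0}^k\binom niV(k-i)^r.
\]
By Eqs.~\eqref{eq:bincount} and~\eqref{eq:ratio},
\[
\sum_{\x\in X}V(k-1-\phi(\x))^r\le C_1\sum_{i=0}^k\binom niV(k-1-i)^r\le C_1(4\eps)^r\,\Sigma_r .
\]
Applying Minkowski's inequality to Eq.~\eqref{eq:sandwich}, we get
\[
\sum_{\x\in X}\Delta_k(\x)^r=(1+O(\eps))\Sigma_r=(1+O(\eps))\sum_{i=0}^k\binom ni\binom n{k-i}^r .
\]
For $r=1$, Vandermonde's identity gives Eq.~\eqref{eq:binmean}. For $r=2$, Lemma~\ref{lem:support} gives Eq.~\eqref{eq:binvar}.
\end{proof}

\begin{remark}
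A finite form of G\'acs's theorem can be read back from Eq.~\eqref{eq:binmean}. By that equation, only $O\bigl(\binom{2n}k\bigr)=O(\eps)\binom{2n}{k+1}$ pairs $\bu,\bv\in\Z_2^n$ have $\ell(\bu,\bv)\le k$. So all ones can be matched in all but an $O(\eps)$ fraction of the pairs of total weight $k+1$, even when the ones have positive density.
\end{remark}

\subsection{The $m$-ary case}

Let $(A,B)$ be a split. A defect of $\y$ can now be matched only to one particular symbol of $A$, so we group the symbols of $\x$. Read $\x$ from left to right and cut it into \emph{phrases}, ending the current phrase as soon as it contains an $A$-defect or contains every symbol of $A$. A possibly empty remainder, which has no defect, is left at the end. This is a variant of H\'ebrard's arch factorization~\cite{Heb91}. A phrase has \emph{type} $1$ if it ends with a defect, and type $0$ otherwise. Let $\bu_A(\x)$ be the binary word formed by the types, so that $\wt(\bu_A(\x))=g_A(\x)$.

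Put $K=4m^{m+1}$, $N=\lceil n/K\rceil$ and $c=1/(4K)$. The length of $\bu_A(\x)$ is at most $n\le KN$. We call $\x$ \emph{$A$-regular} if this length is at least $N$.

\begin{lemma}\label{lem:phrases}
Let $n\ge m$, and let $(A,B)$ be a split.
\begin{itemize}
\item[(i)] For all $\x,\y\in\Z_m^n$, we have $\lcs(\x,\y)\ge\ell(\bu_A(\x),\bu_B(\y))$.
\item[(ii)] The number of $\x\in\Z_m^n$ with $\bu_A(\x)=\bu$ depends only on the length and the weight of $\bu$.
\item[(iii)] For every $i$, at most $e^{-cn}S_a(i)$ of the words with $g_A(\x)=i$ fail to be $A$-regular.
\end{itemize}
\end{lemma}

\begin{proof}
A type $1$ phrase of $\x$ contains a symbol of $B$, and this symbol occurs in every type $0$ phrase of $\y$. The same is true with the two words exchanged, which gives (i).

Permuting the phrases of $\x$, with the remainder left in place, produces a word whose phrases are exactly the permuted ones. This operation is invertible, which gives (ii).

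For (iii), condition on the positions and the values of the defects. The other symbols are then independent and uniform in $A$. Take $\lfloor n/m\rfloor\ge n/(2m)$ disjoint windows of $m$ consecutive positions. Call a window good if it contains a defect or every symbol of $A$. Some phrase ends in each good window. The windows are good independently, each with probability at least $m^{-m}$, so the expected number of good windows is at least $2n/K$. By the Chernoff bound, there are fewer than $n/K$ of them with probability at most $e^{-n/(4K)}$.
\end{proof}

\begin{theorem}\label{thm:mary}
For every $m\ge2$ there is $\alpha>0$ such that the following holds for $(1-\alpha)n\le t<n$. Let $\x$ be uniformly random in $\Z_m^n$, and let $k=n-t-1$ and $\eps=1-t/n$. If $1\le a\le m-1$, $i,j\ge0$ and $i+j=k$, then
\begin{equation}\label{eq:mtail}
\Pr\bigl(|L_t(\x)|\le m^n-V_{m-a}(j)\bigr)=(1+O(\eps))\binom ma\frac{S_a(i)}{m^n}.
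\end{equation}
Moreover,
\begin{equation}\label{eq:mmoments}
\E\,|L_t(\x)|=m^n-(1+O(\eps))M_1,\qquad\Var|L_t(\x)|=(1+O(\eps))M_2,
\end{equation}
where
\[
M_r=\frac1{m^n}\sum_{a=1}^{m-1}\binom ma\sum_{i=0}^kS_a(i)\,S_{m-a}(k-i)^r .
\]
\end{theorem}

\begin{proof}
Apply Corollary~\ref{cor:key} with the above $K,N$ and with $\lambda=2emK$. Choose $\alpha\le1/(4m)$ so small that $N\ge3$, $mk\le\alpha_0N$, and
\begin{equation}\label{eq:crude}
V_a(mk)\le a^ne^{cn/4}\qquad(1\le a\le m-1).
\end{equation}
The last requirement can be met because $V_a(mk)\le a^nm^{mk}\sum_{l\le mk}\binom nl$.

Let $A(\x)$ be the set of symbols that occur more than $k$ times in $\x$. It is nonempty, and $\Delta_k(\x)=0$ when $A(\x)=\Z_m$. Fix a split $(A,B)$ and let $X_A=\{\x:A(\x)=A\}$. If $\x\in X_A$ and $\lcs(\x,\y)\le k$, then each symbol of $A$ occurs at most $k$ times in $\y$, so $g_B(\y)\le mk$. Also $g_A(\x)\le mk$ for all $\x\in X_A$. Hence
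\begin{equation}\label{eq:XA}
|X_A|\le a^ne^{cn/4},\qquad\Delta_k(\x)\le b^ne^{cn/4}\quad(\x\in X_A).
\end{equation}
Let $\cR_A$ be the set of $A$-regular words with at most $mk$ $A$-defects, and define $\cR_B$ likewise. By Lemma~\ref{lem:phrases}(iii) and Eq.~\eqref{eq:crude},
\begin{equation}\label{eq:irregular}
|X_A\setminus\cR_A|\le a^ne^{-3cn/4}.
\end{equation}
Conversely, an $A$-regular word with at most $k$ defects has at least $N-k>k$ phrases of type $0$, so it belongs to $X_A$. Thus, for $0\le i\le k$,
\begin{equation}\label{eq:layer}
(1-e^{-cn})S_a(i)\le|\{\x\in X_A:g_A(\x)=i\}|\le S_a(i).
\end{equation}

The map $\bu_A$ sends $\cR_A$ into $\cU$, and $\lambda N\ge2emn$. By Lemma~\ref{lem:phrases}(ii) and Eqs.~\eqref{eq:admissible} and~\eqref{eq:shift}, every admissible $f$ satisfies
\begin{equation}\label{eq:mcount}
|\{\x\in\cR_A:f(\bu_A(\x))=i\}|\le S_a(i)+C_0\sum_{d\ge1}2^{-d}S_a(i)=C_1S_a(i),
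\end{equation}
and the same holds for $B$. Abbreviate $\phi(\bu_A(\x))$ to $\phi(\x)$. We claim that for $\x\in X_A\cap\cR_A$,
\begin{equation}\label{eq:msandwich}
0\le\Delta_k(\x)-V_b(k-g_A(\x))\le C_1V_b(k-1-\phi(\x))+b^ne^{-3cn/4}.
\end{equation}
The first inequality is Lemma~\ref{lem:construction}. For the second, consider the words $\y$ with $\lcs(\x,\y)\le k$ and $g_B(\y)>k-g_A(\x)$. As in Eq.~\eqref{eq:irregular}, at most $b^ne^{-3cn/4}$ of them lie outside $\cR_B$. By Lemma~\ref{lem:phrases}(i) and Corollary~\ref{cor:key}, the others satisfy $\psi_{\bu_A(\x)}(\bu_B(\y))\le k-1-\phi(\x)$, and Eq.~\eqref{eq:mcount} bounds their number.

We turn to the moments. For $r\in\{1,2\}$, put
\[
\Sigma_r=\sum_{i=0}^kS_a(i)V_b(k-i)^r\ge a^nb^{rn}.
\]
By Eq.~\eqref{eq:layer} and Lemma~\ref{lem:construction}, the sum of $\Delta_k^r$ over $X_A$ is at least $(1-e^{-cn})\Sigma_r$. By Eqs.~\eqref{eq:XA} and~\eqref{eq:irregular}, the words in $X_A\setminus\cR_A$ contribute at most $e^{-cn/4}\Sigma_r$ to this sum. Summing over $X_A\cap\cR_A$ and using Eqs.~\eqref{eq:mcount}, \eqref{eq:ratio} and~\eqref{eq:XA}, we have
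\begin{gather*}
\sum V_b(k-g_A(\x))^r\le\Sigma_r,\qquad\sum V_b(k-1-\phi(\x))^r\le C_1(2m\eps)^r\Sigma_r,\\
\sum\bigl(b^ne^{-3cn/4}\bigr)^r\le e^{-cn/2}\Sigma_r .
\end{gather*}
Minkowski's inequality and Eq.~\eqref{eq:msandwich} now give $\sum_{\x\in X_A}\Delta_k(\x)^r=(1+O(\eps))\Sigma_r$. Summing over all splits and using Eq.~\eqref{eq:ratio}, we obtain $\E[\Delta_k^r]=(1+O(\eps))M_r$. With Lemma~\ref{lem:support}, this proves Eq.~\eqref{eq:mmoments}.

Finally, fix $a,i,j$, put $b=m-a$, and count the words with $\Delta_k(\x)\ge V_b(j)$. Since $c\le1/m$, we have $(l-1)^ne^{cn/4}\le l^ne^{-3cn/4}$ for $1\le l\le m$. By Eq.~\eqref{eq:XA}, a word with $|A(\x)|>a$ has $\Delta_k(\x)<b^n\le V_b(j)$. By the same equation, at most $2^ma^ne^{-3cn/4}=O(\eps)S_a(i)$ words have $|A(\x)|<a$.

Now let $|A|=a$. A word $\x\in X_A$ with $g_A(\x)\le i$ has $\Delta_k(\x)\ge V_b(j)$. If instead $\x\in X_A\cap\cR_A$, $g_A(\x)>i$ and $\phi(\x)\ge i$, then Eqs.~\eqref{eq:msandwich} and~\eqref{eq:ratio} give
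\[
\Delta_k(\x)\le\bigl(2m\eps(1+C_1)+e^{-3cn/4}\bigr)V_b(j)<V_b(j),
\]
provided that $\alpha$ is small enough. So the count within $X_A$ lies between $(1-e^{-cn})V_a(i)$ and $V_a(i)+C_1V_a(i-1)+a^ne^{-3cn/4}$. Both bounds are $(1+O(\eps))S_a(i)$. There are $\binom ma$ choices of $A$, and Eq.~\eqref{eq:mtail} follows.
\end{proof}

After decreasing $\alpha$, every factor $1+O(\eps)$ in the two theorems lies between $1/2$ and $2$. For even alphabets, the mean takes a particularly simple form.

\begin{corollary}\label{cor:lcs}
Let $m$ be even, let $\alpha$ be as in Theorem~\ref{thm:mary}, and let $0\le k\le\alpha n-1$. For independent uniformly random $\x,\y\in\Z_m^n$,
\[
\Pr(\lcs(\x,\y)\le k)=\Bigl(1+O\Bigl(\frac{k+1}n\Bigr)\Bigr)\binom m{m/2}\binom{2n}k4^{-n}.
\]
\end{corollary}

\begin{proof}
The probability is $m^{-n}\E\Delta_k=(1+O(\eps))m^{-n}M_1$. For $a=m/2$, the inner sum in $M_1$ equals $(m/2)^{2n}\binom{2n}k$. For every other $a$, we have $ab\le m^2/4-1$. By Eq.~\eqref{eq:crude} and $c\le1/m^2$, the inner sum is then at most $(ab)^ne^{cn/2}\le(m/2)^{2n}e^{-3n/m^2}$.
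\end{proof}

\subsection{The variance as a function of the radius}

The following statement has an explicit range and does not depend on Theorem~\ref{thm:gacs}.

\begin{proposition}\label{prop:monotone}
If $n>m$ and $(1-1/m)n+\sqrt{n\ln n}\le t<n$, then $\Var|L_{t+1}(\x)|<\Var|L_t(\x)|$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:support} gives $P_k\le m/n^2<1/(n+1)$. Fix $\x$ and let $F=\{\y:\lcs(\x,\y)\le k-1\}$, so that $|F|=\Delta_{k-1}(\x)$, with $\Delta_{-1}=0$. Every $\y\in F$ has $\Delta_k(\y)>0$, so $|F|\le m^n/2$. Let $\partial F$ be the set of words outside $F$ that differ from a word of $F$ in one position. These words satisfy $\lcs(\x,\y)\le k$.

Take two independent uniform words, and change the first into the second one position at a time. All intermediate words are uniform. If the first word is in $F$ and the second is not, then one of the $n$ steps lands in $\partial F$. Thus $|F|/2\le n|\partial F|$, and so $\Delta_k\ge(1+\frac1{2n})\Delta_{k-1}$ everywhere. Since $\E[\Delta_k^2]>0$, Lemma~\ref{lem:support} yields
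\[
\Var|L_{t+1}(\x)|\le\E[\Delta_{k-1}^2]\le\frac n{n+1}\E[\Delta_k^2]<(1-P_k)\E[\Delta_k^2]\le\Var|L_t(\x)|.\qedhere
\]
\end{proof}

\begin{remark}
At large radii, a bound of the sub-Gaussian form used in~\cite{WW22} cannot reflect the variance. Fix $\eta>0$, let $n$ be large, and let $(1-1/m+\eta)n\le t<n$. Suppose that $\Pr(|\Delta_k-\E\Delta_k|\ge s)\le2e^{-s^2/(2v)}$ for all $s>0$, and put $D=\max\Delta_k$. As $\E\Delta_k\le P_kD\le D/2$, taking $s=D/2$ gives $v\ge D^2/(8\ln(2m^n))$. On the other hand, the variance is at most $P_kD^2\le me^{-2\eta^2n}D^2$. Hence $v$ exceeds the variance by an exponential factor.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For a fixed alphabet and $(1-\alpha)n\le t<n$, we have shown that splitting the alphabet determines the mean and the variance of $m^n-|L_t(\x)|$, and its tail at the levels $V_b(j)$, up to a factor $1+O(1-t/n)$. Our $\alpha$ is extremely small, and we have not tried to optimize it. Some restriction is needed, however. In the binary case, even the exponent in Corollary~\ref{cor:lcs} becomes wrong before $k/n$ reaches the Chv\'atal--Sankoff constant, so the lower-tail exponent of the longest common subsequence is not analytic (Appendix~\ref{app:range}). We do not know where the formula first fails. In particular, we leave open whether the exponents in Theorem~\ref{thm:binary} are correct for all $t\ge n/2$.

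\begin{thebibliography}{99}

\bibitem{BEY23}
D.~Bar-Lev, T.~Etzion, and E.~Yaakobi, \emph{On the size of balls and anticodes of small diameter under the fixed-length Levenshtein metric}, IEEE Trans. Inform. Theory \textbf{69} (2023), no.~4, 2324--2340.

\bibitem{BS14}
R.~Basu and A.~Sly, \emph{Lipschitz embeddings of random sequences}, Probab. Theory Related Fields \textbf{159} (2014), 721--775; arXiv:1204.2931.

\bibitem{CS75}
V.~Chv\'atal and D.~Sankoff, \emph{Longest common subsequences of two random sequences}, J. Appl. Probab. \textbf{12} (1975), 306--315.

\bibitem{Gacs04}
P.~G\'acs, \emph{Compatible sequences and a slow Winkler percolation}, Combin. Probab. Comput. \textbf{13} (2004), 815--856; arXiv:math/0011008.

\bibitem{Harris60}
T.~E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. \textbf{56} (1960), 13--20.

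\bibitem{HY23}
L.~He and M.~Ye, \emph{The size of Levenshtein ball with radius 2: Expectation and concentration bound}, Proc. IEEE Int. Symp. Inform. Theory (ISIT), 2023.

\bibitem{Heb91}
J.-J. H\'ebrard, \emph{An algorithm for distinguishing efficiently bit-strings by their subsequences}, Theoret. Comput. Sci. \textbf{82} (1991), 35--49.

\bibitem{KB80}
R.~Kaas and J.~M. Buhrman, \emph{Mean, median and mode in binomial distributions}, Statist. Neerlandica \textbf{34} (1980), 13--18.

\bibitem{Lev66}
V.~I. Levenshtein, \emph{Binary codes capable of correcting deletions, insertions, and reversals}, Soviet Physics Doklady \textbf{10} (1966), 707--710.

\bibitem{LSS97}
T.~M. Liggett, R.~H. Schonmann, and A.~M. Stacey, \emph{Domination by product measures}, Ann. Probab. \textbf{25} (1997), 71--95.

\bibitem{SD13}
F.~Sala and L.~Dolecek, \emph{Counting sequences obtained from the synchronization channel}, Proc. IEEE Int. Symp. Inform. Theory (ISIT), 2013.

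\bibitem{Tal95}
M.~Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. IH\'ES \textbf{81} (1995), 73--205.

\bibitem{WW22}
G.~Wang and Q.~Wang, \emph{On the size distribution of the fixed-length Levenshtein balls with radius one}, arXiv:2204.02201.

\bibitem{XSG25}
Y.~Xi, Y.~Sun, and G.~Ge, \emph{On the fixed-length-burst Levenshtein ball with unit radius}, arXiv:2506.07817.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:domination}}\label{app:domination}

We borrow from Liggett, Schonmann, and Stacey~\cite{LSS97} the idea of perturbing a dependent set by an independent one. Let $p\le1/2$ and $s=q/2$. Let $\xi\subseteq[T]$ and $W\subseteq[N]$ be independent, with laws $\mu_p$ and $\mu_s$, and put $Z=\widehat\xi\cup W$. Fix $h\in[N]$ and $F\subseteq[N]\setminus\{h\}$, and let $\mathcal E$ be the event $Z\setminus\{h\}=F$. We show that, for $p$ small in terms of $K$ and $q$,
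\begin{equation}\label{eq:conditional}
\Pr(h\in Z\mid\mathcal E)\le q.
\end{equation}
The event $\mathcal E$ does not depend on whether $h\in W$, so $\Pr(h\in W\mid\mathcal E)=s$. It remains to prove $\Pr(h\in\widehat\xi\mid\mathcal E)\le s$.

Take an outcome $(\xi,W)\in\mathcal E$ with $h\in\widehat\xi$, and let $J$ be the maximal interval of $\widehat\xi$ that contains $h$. Every dense interval is contained in $J$ or disjoint from it, and $J$ is a union of dense intervals. In a minimal cover of $J$ by dense intervals, each point is covered at most twice. Therefore $\xi(J)\ge|J|/200$.

Obtain $\xi'$ from $\xi$ by removing all elements in the blocks indexed by $J$, and put $W'=W\cup J$. Dense intervals disjoint from $J$ remain dense, so $\widehat\xi\setminus J\subseteq\widehat{\xi'}\subseteq\widehat\xi$. Hence $\widehat{\xi'}\cup W'=Z$, and $(\xi',W')\in\mathcal E$. Furthermore,
\[
\frac{\Pr(\xi,W)}{\Pr(\xi',W')}=\Bigl(\frac p{1-p}\Bigr)^{\xi(J)}\Bigl(\frac{1-s}s\Bigr)^{|J\setminus W|}\le\Bigl(\frac{(2p)^{1/200}}{s}\Bigr)^{|J|}.
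\]
Given $J$ and $(\xi',W')$, there are at most $2^{(K+1)|J|}$ possibilities for $(\xi,W)$. At most $l$ intervals of length $l$ contain $h$. It follows that
\[
\Pr(h\in\widehat\xi\mid\mathcal E)\le\sum_{l\ge1}l\,\Bigl(\frac{2^{K+1}(2p)^{1/200}}{s}\Bigr)^l\le s
\]
for small $p$. This proves Eq.~\eqref{eq:conditional}.

By averaging, $\Pr(h\in Z\mid Z\cap[h-1])\le q$ for every $h$. Generating the elements in increasing order, we can therefore couple $Z$ with a set $Z^+\supseteq Z$ that has law $\mu_q$. Since $\cG$ is a down-set, $\Pr(\widehat\xi\in\cG)\ge\Pr(Z\in\cG)\ge\mu_q(\cG)$. \qed

\section{A limit on the range of the formula}\label{app:range}

Let $\x,\y$ be independent and uniform in $\Z_2^n$. Chv\'atal and Sankoff~\cite{CS75} showed that $\gamma=\lim_n\E\lcs(\x,\y)/n$ exists, equals the supremum over $n$, and satisfies $1/2<\gamma<1$. Let $H$ be the binary entropy function with natural logarithms, and put
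\[
\Psi(z)=\limsup_{n\to\infty}\,-\frac1n\ln\Pr(\lcs(\x,\y)\le zn).
\]

\begin{proposition}
With $\alpha$ as in Theorem~\ref{thm:binary}, we have $\Psi(z)=\ln4-2H(z/2)$ for $0<z<\alpha$. For $z<\gamma$ sufficiently close to $\gamma$, we have $\Psi(z)<\ln4-2H(z/2)$. In particular, $\Psi$ is not real analytic on $(0,\gamma)$.
\end{proposition}

\begin{proof}
The first claim follows from Eq.~\eqref{eq:binmean} and Stirling's formula. For the second, choose $0<\eta<1/3$ with $\eta\ln4<\ln4-2H(\gamma/2)$. Put $l=\lfloor\eta n\rfloor$ and $n'=n-l$. Condition on $\x=0^l\x'$ and $\y=1^l\y'$, an event of probability $4^{-l}$.

By superadditivity, independent uniform words of lengths $n_1,n_2$ have expected $\lcs$ at most $\gamma(n_1+n_2)/2$. Azuma's inequality and a union bound then show that the following hold with probability $1-o(1)$:
\begin{itemize}
\item for every $s\le l$, each prefix of $\y'$ with at least $s$ zeros has length at least $2s-n^{2/3}$;
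\item every suffix $\y''$ of $\y'$ satisfies $\lcs(\x',\y'')\le\gamma(n'+|\y''|)/2+n^{2/3}$;
\item the same statements hold with $\x',\y'$ exchanged and with zeros replaced by ones.
\end{itemize}

A common subsequence cannot use both constant prefixes, since its first symbol would then be both $0$ and $1$. Say that it uses $s\le l$ symbols of the prefix of $\x$ and none of the prefix of $\y$. These $s$ symbols are matched to zeros of $\y'$, so its length is at most
\[
s+\gamma(n'-s)+2n^{2/3}\le\gamma n-(2\gamma-1)l+2n^{2/3}.
\]
Thus $\Psi(z)\le\eta\ln4<\ln4-2H(z/2)$ whenever $\gamma-(2\gamma-1)\eta<z<\gamma$. The last claim follows from the identity theorem for analytic functions.
\end{proof}

\end{document}
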